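# Optimal fading-memory constants and the exact feedback threshold for reset-gated quantum recurrent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

At each step, a reset-gated quantum recurrent map keeps its memory state with a probability set by a gate, resets it otherwise, and applies a re-uploading unitary of bandwidth $\Lambda$. For gates that depend only on the input, take values in $[0,f]$ with $0<f<1$, and have slope at most $a$, Pawar et al. bounded the total input sensitivity by $(\Lambda+2a)/(1-f)$ and asked whether the underlying per-input estimate is sharp. This paper determines the best possible form of both bounds for all $\Lambda,a>0$. The optimal total constant is always strictly smaller, and as $f\to1$ it is asymptotic to $(1-f)^{-1}\int_0^\infty e^{-t}\sqrt{a^2+\Lambda^2t^2}\,dt$. The theorem is then extended to gates that also read the memory state, with Lipschitz constant $b$ in trace norm. The usual contraction argument gives the rate $f+2b$. The true worst-case rate is shown to be
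$$\gamma=\max\Big\{f+\frac{2b}{1+f},\ \sqrt{2b(f+2b)}\Big\}$$
whenever $\gamma\le1$. The total sensitivity is bounded uniformly over weights, gates of this class and sequence lengths if and only if $\gamma<1$.

**Keywords:** quantum channel, fading memory, stochastic resetting, optimal Lipschitz constant, feedback, data re-uploading

## 1 Introduction

Write $\mathcal S_d$ for the set of $d\times d$ density matrices and fix $\sigma\in\mathcal S_d$. Pawar, Devkar, Gabhane, Ambekar, Nivelkar and Bhirud [13] use the replacement channel $\rho\mapsto f_t\rho+(1-f_t)\sigma$ as the forget gate of a recurrent cell. Their fading-memory theorem bounds the sensitivity of the output to the inputs, independently of the trainable unitaries.

Two questions are addressed here. The first, raised in [13], is whether that bound can be lowered. The second comes from the classical forget gate [9], which reads the previous hidden state as well as the input. The gate of [13] reads only the input, and one may ask how much dependence on the memory a weight-independent bound can tolerate.

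### 1.1 The map

Let $d=2^n$, and let $X_1,\dots,X_n$ be the Pauli $X$ operators of the $n$ qubits. Given scales $\lambda_1,\dots,\lambda_n>0$ and unitary weights $W_1,\dots,W_L$, put
$$S(x)=e^{-\frac i2x(\lambda_1X_1+\dots+\lambda_nX_n)},\qquad U(x)=W_LS(x)\cdots W_1S(x),$$
and $\Phi_x(\rho)=U(x)\rho U(x)^*$. The *bandwidth* is $\Lambda=L(\lambda_1+\dots+\lambda_n)$. Throughout, $\Lambda>0$, $a>0$, $b\ge0$ and $0<f<1$.

**Definition 1.1.** A *gate* is a $C^1$ function $\varphi:\mathbb R\times\mathcal S_d\to[0,f]$ such that
$$|\partial_x\varphi|\le a,\qquad |\partial_\rho\varphi[D]|\le b\|D\|_1$$
for all traceless self-adjoint $D$, where $\|\cdot\|_1$ is the trace norm. For inputs $x_1,\dots,x_T$, set $f_1=0$ and $\rho_1=\Phi_{x_1}(\sigma)$, and for $t\ge2$ set
$$f_t=\varphi(x_t,\rho_{t-1}),\qquad \rho_t=\Phi_{x_t}\big(f_t\rho_{t-1}+(1-f_t)\sigma\big).\tag{1.1}$$
The output is $y_T=\operatorname{Tr}(O\rho_T)$, where $O$ is self-adjoint.

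The case $b=0$ is the map of [13], and the gate is then written $\varphi(x)$. A typical gate with $b>0$ is a function of $x$ and of an expectation value $\operatorname{Tr}(Q\rho)$. Define
$$C=\sup\sum_{s=1}^T\Big|\frac{\partial y_T}{\partial x_s}\Big|,\qquad \Sigma_m=\sup\Big|\frac{\partial y_T}{\partial x_{T-m}}\Big|.\tag{1.2}$$
The suprema run over all lengths $T$, architectures of bandwidth $\Lambda$, weights, reference states, gates, inputs and observables with $\|O\|\le1$. They depend only on $(\Lambda,a,b,f)$.

### 1.2 Results

Put $P_s=\prod_{t=s+1}^Tf_t$. For $b=0$, Theorem 5.1 of [13] states that
$$\Big|\frac{\partial y_T}{\partial x_s}\Big|\le\|O\|P_s\big(\Lambda+2|\varphi'(x_s)|\big),\qquad C\le\frac{\Lambda+2a}{1-f}.\tag{1.3}$$

Theorem 3.2 replaces the factor $\Lambda+2|\varphi'(x_s)|$ by
$$\sqrt{f_s^2\Lambda^2+\varphi'(x_s)^2}+\sqrt{(1-f_s)^2\Lambda^2+\varphi'(x_s)^2}$$
and shows that the resulting bound is attained.

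Summing this bound does not give $C$, because the inputs cannot all be maximally sensitive at once. Theorem 4.3 determines $C$ for $b=0$ and all $\Lambda,a,f$, as the supremum of an explicit family of finite sums indexed by two integers. If $(1-f)(3-f)a^2\le f^2\Lambda^2$, the answer is the single series
$$A(\Lambda,a,f)=\sum_{j\ge1}\sqrt{a^2f^{4\lfloor (j-1)/2\rfloor}+\Lambda^2(1-f)^2j^2f^{2j-2}}.\tag{1.4}$$

Theorem 5.2 treats all $b\ge0$. With
$$\gamma=\max\{\gamma_1,\gamma_2\},\qquad \gamma_1=f+\frac{2b}{1+f},\qquad\gamma_2=\sqrt{2b(f+2b)},\tag{1.5}$$
it shows that $\Sigma_m$ has exact order $\gamma^m$ when $\gamma\le1$, and that
$$C<\infty\iff 2b<\min\Big\{1-f^2,\ \frac{\sqrt{4+f^2}-f}{2}\Big\}.\tag{1.6}$$

### 1.3 Relation to earlier work

**Sensitivity bounds.** The closest result is (1.3). Its non-recurrent predecessor is the Lipschitz bound of Berberich et al. [2]. The renewal representation used below is taken from [13], which extends formulas from stochastic resetting [8, 15].

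The two-dimensional computation in Proposition 3.1 is the infinitesimal form of Helstrom's formula for two weighted pure states [10]. A similar quadratic combination of moving weights and moving states appears in the extended convexity of quantum Fisher information [1]. The state that gives equality is the standard maximally correlated probe [3].

**Reservoirs.** Fading memory of quantum reservoirs is usually derived from a one-step contraction [5, 6, 12]. Feedback of measured expectation values, and the instability it can cause, is studied for a different architecture in [11].

**Nonlinear Markov chains.** When all states are diagonal and the input is constant, (1.1) is a nonlinear Markov chain. For such chains with Dobrushin constant $\alpha$ and Lipschitz constant $\lambda<\alpha$ in the law, Butkovsky [4, Theorem 2.2] proves convergence at rate $1-\alpha+\lambda$. He also shows that ergodicity can fail once $\lambda>\alpha$. Perturbative and multi-step criteria are given in [14] and [7].

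Here $\alpha=1-f$ and $\lambda=2b$, which gives the rate $f+2b$ and the condition $2b<1-f$. The proof in [13], applied to (1.1), gives the same. For every $b>0$ the rate (1.5) is strictly smaller, and the range (1.6) is strictly larger. The exact constant and the exact rate appear to be new.

**Remark 1.2 (Scope).** Optimality refers to the worst case, and a particular map may be much less sensitive. For $b>0$ the recursion is nonlinear in the state. It describes feedback of exact expectation values, as in a simulation or in the limit of many copies, and shot noise is not modelled. The spectral and sampling theorems of [13] are not revisited.

## 2 Preliminaries

An *effect* is a matrix $\Pi$ with $0\le\Pi\le I$. A channel does not increase the trace norm of a self-adjoint matrix, and its adjoint maps effects to effects. For traceless self-adjoint $D$,
$$\tfrac12\|D\|_1=\max_{0\le \Pi\le I}|\operatorname{Tr}(\Pi D)|.$$

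The product rule gives $\|U'(x)\|\le\Lambda/2$ [13, Lemma 2.1]. Unrolling (1.1) gives the renewal representation [13, Proposition 3.2]
$$\rho_T=\sum_{k=1}^Tw_k\,\Phi_{x_T}\circ\dots\circ\Phi_{x_k}(\sigma),\qquad w_k=(1-f_k)P_k=P_k-P_{k-1}.\tag{2.1}$$
This identity involves only the realised gate values, so it also holds for $b>0$.

The lower bounds use the freedom to prescribe a gate near well-separated inputs.

**Lemma 2.1.** *There is $\ell>0$, depending only on $a$, with the following property. Let $x_2,\dots,x_T$ be pairwise more than $2\ell$ apart. For $2\le t\le T$ let $f_t\in(0,f)$, $a_t\in[-a,a]$ and $\rho_{t-1}\in\mathcal S_d$, and let $Q_t$ be self-adjoint with $\|Q_t\|\le b$. Then some gate equals*
$$f_t+a_t(x-x_t)+\operatorname{Tr}\big(Q_t(\rho-\rho_{t-1})\big)$$
*near $(x_t,\rho_{t-1})$, for every $t$.*

*Proof.* Choose $\ell$ and three $C^1$ functions on $\mathbb R$ as follows:

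- $\chi_1$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $[-\ell,\ell]$, and has $|\chi_1'|\le a$;
- $\chi_2$ takes values in $[0,f]$, is the identity near every $f_t$, and has $|\chi_2'|\le1$;
- $\chi_3$ is the identity near $0$, has $|\chi_3'|\le1$, and has $\chi_3'=0$ outside $[-1,1]$.

Put
$$\varphi(x,\rho)=\sum_t\chi_1(x-x_t)\,\chi_2\Big(f_t+a_t\chi_3(x-x_t)+\operatorname{Tr}\big(Q_t(\rho-\rho_{t-1})\big)\Big).$$
The summands have disjoint supports, and $\chi_1'$ and $\chi_3'$ are never both nonzero at the same point. The bounds of Definition 1.1 follow. □

The states of a run depend on the gate only through the values $f_t$. Their first derivatives depend on it only through $(f_t,a_t,Q_t)$, and do so continuously. Hence, in bounding (1.2) from below with well-separated inputs, these data may be chosen freely, *including the endpoint values $f_t=0$ and $f_t=f$.*

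## 3 Differentiating the renewal representation

In this section a dot denotes the derivative with respect to the input sequence in a direction $v\in\mathbb R^T$.

**Proposition 3.1.** *For every $b\ge0$,*
$$\|\dot\rho_T\|_1\le\sum_{k=1}^T\Big|\dot w_k+i\Lambda w_k\sum_{t\ge k}|v_t|\Big|.\tag{3.1}$$
*Conversely, let $b=0$ and fix an architecture, a direction with all $v_t\ge0$, and numbers $f_t\in(0,f)$ and $a_t\in[-a,a]$ for $t\ge2$. Then there are weights, a reference state, an observable of norm one, inputs, and a gate with $\varphi(x_t)=f_t$ and $\varphi'(x_t)=a_t$, for which $\dot y_T$ equals the right side of (3.1).*

*Proof.* Let $\psi$ be a purification of $\sigma$, and put $\psi_k=(U(x_T)\cdots U(x_k)\otimes I)\psi$. Let $\psi_k^\perp$ be the component of $\dot\psi_k$ orthogonal to $\psi_k$. Then $\|\psi_k^\perp\|\le\frac\Lambda2\sum_{t\ge k}|v_t|$.

Since $\langle\psi_k|\dot\psi_k\rangle$ is imaginary, the derivative of $w_k|\psi_k\rangle\langle\psi_k|$ is supported on the span of $\psi_k$ and $\psi_k^\perp$, where it has the matrix
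$$\begin{pmatrix}\dot w_k&w_k\|\psi_k^\perp\|\\ w_k\|\psi_k^\perp\|&0\end{pmatrix}.$$
Its trace norm is $(\dot w_k^2+4w_k^2\|\psi_k^\perp\|^2)^{1/2}$. Summing over $k$ and tracing out the purifying system gives (3.1).

For the converse take $W_l=I$ and $O=Z^{\otimes n}$, and let $\sigma$ be the pure state $(|+\rangle^{\otimes n}+|-\rangle^{\otimes n})/\sqrt2$. Then $y_T=\sum_kw_k\cos\vartheta_k$ with $\vartheta_k=\Lambda(x_k+\dots+x_T)$, so
$$\dot y_T=\sum_k\Big(\dot w_k\cos\vartheta_k-\Lambda w_k\sin\vartheta_k\sum_{t\ge k}v_t\Big).$$
The numbers $w_k$ and $\dot w_k$ are fixed by the prescribed data. Choose each $\vartheta_k$ to maximise its own term. This constrains the inputs only modulo $2\pi/\Lambda$, so they can be separated and Lemma 2.1 supplies the gate. □

**Theorem 3.2 (Sharp per-input bound).** *Let $b=0$. Put $a_s=\varphi'(x_s)$ for $s\ge2$, and $a_1=0$. Then*
$$\Big|\frac{\partial y_T}{\partial x_s}\Big|\le\|O\|P_s\Big(\sqrt{f_s^2\Lambda^2+a_s^2}+\sqrt{(1-f_s)^2\Lambda^2+a_s^2}\Big).\tag{3.2}$$
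*For every architecture, every $s$, and all prescribed gate values in $(0,f)$ and slopes in $[-a,a]$, equality is attained by some map and input sequence.*

*Proof.* Apply Proposition 3.1 to the $s$-th coordinate direction. Terms with $k>s$ vanish, and the term $k=s$ is $P_s|-a_s+i\Lambda(1-f_s)|$. If $s\ge2$, then for $k<s$ one has $w_k=f_sP_s\widetilde w_k$, where $\widetilde w$ is a probability vector independent of $x_s$. These terms add up to $P_s|a_s+i\Lambda f_s|$. □

The first bound in (1.3) is therefore sharp when $a_s=0$, and is never attained when $a_s\|O\|P_s\ne0$.

For $T=s$ the same computation is valid for every $b$, because $f_1,\dots,f_{s-1}$ and $\rho_{s-1}$ do not depend on $x_s$. The bracket in (3.2) is convex in $f_s\in[0,1]$, so
$$\Big\|\frac{\partial\rho_s}{\partial x_s}\Big\|_1\le a+\sqrt{\Lambda^2+a^2}\qquad(b\ge0).\tag{3.3}$$

## 4 The optimal fading-memory constant

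It is convenient to count time backwards. Given *controls* $\eta_j\in[0,f]$ and $\alpha_j\in[-a,a]$, define
$$p_0=1,\quad u_0=0,\qquad p_j=\eta_jp_{j-1},\quad u_j=\eta_ju_{j-1}+\alpha_jp_{j-1}.\tag{4.1}$$
Thus $u_j$ is the derivative of $p_j$ when each $\eta_k$ moves with velocity $\alpha_k$.

Let $b=0$. The total sensitivity equals $\dot y_T$ for some $v\in\{\pm1\}^T$. Apply Proposition 3.1 with $\eta_j=f_{T-j+1}$ and $\alpha_j=\dot f_{T-j+1}$, and apply its converse with $v=(1,\dots,1)$. This gives
$$C=\sup J_T,\qquad J_T=\sum_{j=1}^T\big|u_{j-1}-u_j+i\Lambda j(p_{j-1}-p_j)\big|,\tag{4.2}$$
where the supremum is over all $T$ and all controls with $\eta_T=\alpha_T=0$.

The sequence $(p_j,u_j)$ is affine in each pair $(\eta_k,\alpha_k)$ separately. Any convex function of it is therefore maximised with all free controls *extreme*, that is, $\eta_k\in\{0,f\}$ and $\alpha_k=\pm a$.

Call $\xi$ a *walk* if $\xi_0=0$ and $\xi_j-\xi_{j-1}=\pm1$. For extreme controls with $\eta_1=\dots=\eta_N=f$ there is a walk such that
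$$p_j=f^j,\qquad u_j=af^{j-1}\xi_j\qquad(j\le N).$$
The first $N$ terms of $J_T$ then add up to
$$B_N(\xi)=\sum_{j=1}^Nf^{j-1}\big|a(\xi_{j-1}/f-\xi_j)+i\Lambda(1-f)j\big|.\tag{4.3}$$
If also $\eta_{N+1}=0$, then $p_j=0$ for $j>N$ and $u_j=\eta_ju_{j-1}$ for $j>N+1$. Hence
$$u_{N+1}=\alpha_{N+1}f^N,\qquad\sum_{j=N+2}^T|u_{j-1}-u_j|+|u_T|=|\alpha_{N+1}|f^N.\tag{4.4}$$

Let $\xi^{(r)}$ be the walk that alternates $0,1,0,1,\dots$ up to time $2r$ and climbs afterwards, so that $\xi^{(r)}_j=j-2r$ for $j\ge2r$. The series (1.4) is $A=\lim_{r\to\infty}B_{2r}(\xi^{(r)})$.

**Lemma 4.1 (Rearrangement).** *Let $\xi$ be a walk. The following hold for every $\Lambda\ge0$.*

*(i) If $|\xi_N|=N-2r$, then $B_N(\xi)\le B_N(\xi^{(r)})$.*

*(ii) For every $N$,*
$$B_N(\xi)+f^N\Big|\frac{a\xi_N}f+i\Lambda\Big(N+1+\frac f{1-f}\Big)\Big|\le A.$$

*Proof.* (i) Consecutive values of a walk never have strictly opposite signs, so replacing $\xi$ by $|\xi|$ leaves $B_N$ unchanged. Assume therefore that $\xi\ge0$.

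Suppose $\xi_{j-1}=\xi_{j+1}=c\ge1$ for some $j<N$, and put
$$z=(1-f)(ac/f+i\Lambda j),\qquad z'=fz+i\Lambda f(1-f).$$
For $\xi_j=c\pm1$, terms $j$ and $j+1$ of (4.3) add up to $f^{j-1}(|z\mp a|+|z'\pm a|)$. Lowering $\xi_j$ from $c+1$ to $c-1$ thus changes $B_N$ by $f^{j-1}(\Delta(z)-\Delta(z'))$, where
$$\Delta(z)=|z+a|-|z-a|=\frac{4a\operatorname{Re}z}{|z+a|+|z-a|}.$$
Now $\operatorname{Re}z'=\operatorname{Re}(fz)>0$ and $\operatorname{Im}z'\ge\operatorname{Im}(fz)\ge0$. Moreover, $t\mapsto|z+t|+|z-t|$ is even and convex on $\mathbb R$. Hence
$$\Delta(z')\le\Delta(fz)=\frac{4a\operatorname{Re}z}{|z+a/f|+|z-a/f|}\le\Delta(z).$$

So lowering a peak of height at least $2$ never decreases $B_N$. Each such move preserves $\xi_N$ and nonnegativity, and reduces $\sum_{j\le N}\xi_j$. After finitely many moves no such peak remains, and the walk then agrees with $\xi^{(r)}$ up to time $N$.

(ii) Follow the first $k$ steps of any walk by their reversal. Part (i) gives $B_k(\xi)\le B_{2k}(\xi^{(k)})\le A$, so every infinite walk has $B_\infty(\xi)\le A$. Now continue $\xi$ arbitrarily beyond time $N$ and apply the triangle inequality to the terms with $j>N$. Their real parts telescope to $af^{N-1}\xi_N$, and
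$$\sum_{j>N}j(1-f)f^{j-1}=f^N\Big(N+1+\frac f{1-f}\Big).\qquad\square$$

The next lemma isolates the contribution of the gate, and is used again in Section 5. Set
$$f_*=\frac{\sqrt5-1}2,\qquad M=\frac1{1-f^2},\qquad\Gamma(R)=\max\Big\{M,\ \max_{k\ge0}\big(kf^{k-1}+Rf^k\big)\Big\}.$$

**Lemma 4.2.** *(i) For $R\ge1$, every $T$, and all controls with $|\alpha_j|\le1$,*
$$\frac12\Big(\sum_{j=1}^T|u_{j-1}-u_j|+|u_T|\Big)+Rp_T\le\Gamma(R).\tag{4.5}$$

*(ii) One has $\Gamma(1)=\max\{M,1+f\}$. If $f\ge f_*$, then $\Gamma(1)=\Gamma(M/2)=M$.*

*Proof.* (i) The controls may be taken extreme. If the first zero among the $\eta_j$ is $\eta_{N+1}$, then (4.4) and $R\ge1$ show that the left side is at most the same expression with $N$ in place of $T$. So assume that every $\eta_j$ equals $f$.

By Lemma 4.1(i) with $\Lambda=0$ and $a=1$, the walk may be taken to be $\xi^{(r)}$, where $T=2r+h$ and $h\ge0$. The sequence $kf^{k-1}$ is unimodal, so the left side of (4.5) equals
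$$(1-f^{2r})M+f^{2r}\Big(\max_{0\le k\le h}kf^{k-1}+Rf^h\Big).$$
This is at most $\Gamma(R)$, since $f^h\le f^k$ for $k\le h$.

(ii) First let $f\ge f_*$. Since $\sinh t/t$ is increasing for $t>0$,
$$\frac{1/f-f}{\ln(1/f)}\le\frac1{\ln(1/f_*)}<2.1.$$
With $z=f^k$, this gives
$$(1-f^2)\Big(kf^{k-1}+\frac M2f^k\Big)\le2.1\,z\ln\frac1z+\frac z2\le2.1\,e^{-16/21}<1.$$
Hence $\Gamma(M/2)=M$.

Next let $f$ be arbitrary and put $c_k=kf^{k-1}+f^k$. Then $c_0=1$ and $c_1=1+f$. Also $c_2\le M$, because
$$1-(1-f^2)c_2=(1-f-f^2)^2.$$
If $f^2\le1/2$, then $c_{k+1}/c_k\le f(3+f)/(2+f)\le1$ for $k\ge2$. If $f^2\ge1/2$, then $f>f_*$ and $1\le M/2$, so $c_k\le\Gamma(M/2)=M$. This proves the formula for $\Gamma(1)$. Finally, $1+f\le M$ exactly when $f\ge f_*$. □

**Theorem 4.3 (Optimal total sensitivity).** *Let $b=0$, and put*
$$K_{N,h}=f^N\Big(a+\big|a(1+h/f)+i\Lambda(N+1)\big|\Big).$$

*(i) With $r$ and $h$ ranging over the nonnegative integers,*
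$$C=\sup_{r,h}\big(B_{2r+h}(\xi^{(r)})+K_{2r+h,h}\big).$$
*The value is the same if the architecture in (1.2) is held fixed.*

*(ii) For all $\Lambda,a,f$,*
$$A\le C\le\frac\Lambda{1-f}+2a\max\Big\{1+f,\frac1{1-f^2}\Big\}<\frac{\Lambda+2a}{1-f}.$$

*(iii) If $(1-f)(3-f)a^2\le f^2\Lambda^2$, then $C=A$.*

*(iv) For fixed $\Lambda$ and $a$,*
$$\lim_{f\to1}(1-f)C=\int_0^\infty e^{-t}\sqrt{a^2+\Lambda^2t^2}\,dt.$$

*Proof.* (i) In (4.2), take the controls with $j<T$ to be extreme, and let $\eta_{N+1}$ be the first zero. The first $N$ terms of $J_T$ give $B_N(\xi)$. By (4.4), the others add up to
$$\big|af^{N-1}\xi_N-\alpha_{N+1}f^N+i\Lambda(N+1)f^N\big|+|\alpha_{N+1}|f^N\le K_{N,|\xi_N|}.$$
Lemma 4.1(i) now gives the upper bound. Equality holds for $\xi=\xi^{(r)}$, $N=2r+h$, $T=N+2$ and $\alpha_{N+1}=-a$. The last assertion holds because the converse in Proposition 3.1 applies to every architecture.

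(ii) Taking $h=0$ and $r\to\infty$ gives $C\ge A$. For the upper bound, estimate the real and imaginary parts in (4.2) separately. The imaginary parts add up to $\Lambda\sum_{j=0}^{T-1}p_j\le\Lambda/(1-f)$. The real parts contribute at most $2a\Gamma(1)$ by Lemma 4.2. Both $1+f$ and $1/(1-f^2)$ are less than $1/(1-f)$.

(iii) Put $\kappa=a/(f\Lambda)$. The increasing function $\kappa(\kappa+\sqrt{1+\kappa^2})$ equals $1/(1-f)$ when $\kappa^{-2}=(1-f)(3-f)$. The hypothesis therefore gives
$$a\big(\kappa+\sqrt{1+\kappa^2}\big)\le\frac{\Lambda f}{1-f}.$$
Let $N=2r+h$ and $\zeta=a(1+h/f)+i\Lambda(N+1)$. Then $0<\operatorname{Re}\zeta\le\kappa\operatorname{Im}\zeta$, and so
$$a(\operatorname{Re}\zeta+|\zeta|)\le\frac{\Lambda f}{1-f}\operatorname{Im}\zeta.$$
Projecting onto the direction of $\zeta$ yields
$$\Big|\zeta-a+\frac{i\Lambda f}{1-f}\Big|\ge|\zeta|+\frac1{|\zeta|}\Big(\frac{\Lambda f}{1-f}\operatorname{Im}\zeta-a\operatorname{Re}\zeta\Big)\ge|\zeta|+a.$$
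Lemma 4.1(ii) then shows that $B_N(\xi^{(r)})+K_{N,h}\le A$.

(iv) Part (iii) applies for $f$ near $1$. With $\varepsilon=1-f$, the quantity $\varepsilon A$ lies between $1$ and $1/f$ times
$$\int_0^\infty f^{\lceil t/\varepsilon\rceil-1}\sqrt{a^2+\Lambda^2\varepsilon^2\lceil t/\varepsilon\rceil^2}\,dt.$$
The integrand is at most $e^{1-t}(a+\Lambda(t+1))$, so dominated convergence applies. □

**Remark 4.4.** By Jensen's inequality, the limit in (iv) is at most $\sqrt{a^2+2\Lambda^2}$. For $a=4\Lambda$ the total bound in (1.3) is thus asymptotically too large by a factor of at least $3/\sqrt2$. Some hypothesis is needed in (iii): the choice $(r,h)=(0,1)$ gives $C\ge2a(1+f)$, which exceeds $A$ when $f<f_*$ and $\Lambda$ is small.

The series (1.4) is also exact for an individual gate, such as a logistic one, at a constant input.

**Proposition 4.5.** *Fix a gate with $b=0$ and a point $x_*$ with $\varphi'(x_*)\ne0$. Consider the total sensitivity at the input $(x_*,\dots,x_*)$. Its supremum over lengths, architectures of bandwidth $\Lambda$, weights, reference states and $\|O\|\le1$ equals $A(\Lambda,|\varphi'(x_*)|,\varphi(x_*))$.*

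*Proof.* In this proof write $f=\varphi(x_*)$, which is positive, and $a=|\varphi'(x_*)|$. For $v\in\{\pm1\}^T$, the right side of (3.1) is
$$B_{T-1}(\xi)+f^{T-1}|a\xi_{T-1}/f+i\Lambda T|$$
for some walk $\xi$. By Lemma 4.1(ii) this is at most $A$.

Conversely, take $L=1$, $2^{n-1}\ge T$, $\sigma=|0\rangle\langle0|^{\otimes n}$ and $v_t=(-1)^t$. Let $W_1=(Z\otimes V)S(x_*)^{-1}$, where $V$ cyclically shifts the basis of the last $n-1$ qubits. By continuity it suffices to treat the limiting scales $(\Lambda,0,\dots,0)$.

Displace the input by $\tau v$. Since $Z$ anticommutes with $X$, the $k$-th state in (2.1) becomes $Z^je^{\pm ij\Lambda\tau X/2}|0\rangle\otimes V^j|0\rangle$, where $j=T-k+1$. These vectors lie in fixed, mutually orthogonal subspaces and have $\|\psi_k^\perp\|=j\Lambda/2$. So (3.1) is an equality. The walk alternates, and hence $\|\dot\rho_T\|_1\to A$ as $T\to\infty$. Taking $O$ to be the sign of $\dot\rho_T$ finishes the proof. □

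## 5 Fading memory under feedback

Now let $b\ge0$ be arbitrary. A perturbation $D_t$ of the memory state changes the next gate value, and so evolves by
$$\begin{aligned}\rho_t&=\Phi_t\big(f_t\rho_{t-1}+(1-f_t)\sigma\big),\\ D_t&=\Phi_t\big(f_tD_{t-1}+\delta_t(\rho_{t-1}-\sigma)\big),\qquad|\delta_t|\le b\|D_{t-1}\|_1.\end{aligned}\tag{5.1}$$
A single step can multiply $\|D_t\|_1$ by $f+2b$. The next result shows that this factor cannot be sustained.

**Proposition 5.1.** *Suppose $\gamma\le1$. Let $\Phi_1,\Phi_2,\dots$ be arbitrary channels, let $f_t\in[0,f]$ and $\rho_0\in\mathcal S_d$, and let $D_0$ be traceless and self-adjoint. Then every solution of (5.1) with real $\delta_t$ satisfies*
$$\|D_t\|_1\le2\gamma^t\|D_0\|_1.$$

*Proof.* Assume $D_0\neq0$, and put $q=f/\gamma$ and $\theta=2b/\gamma$. The definition (1.5) and the assumption $\gamma\le1$ give
$$f\le q\le1,\qquad q+\frac\theta{1+f}\le1,\qquad\theta(q+\theta)\le1.\tag{5.2}$$
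In particular $\theta\le1$. Let
$$E_t=\frac{D_t}{\gamma^t\|D_0\|_1},\qquad\nu_t=\tfrac12\|E_t\|_1,\qquad\mu_t=f_t/f\in[0,1].$$
Then $\nu_0=\frac12$ and
$$E_t=\Phi_t\big(\mu_tqE_{t-1}+\beta_t(\rho_{t-1}-\sigma)\big),\qquad|\beta_t|\le\theta\nu_{t-1}.\tag{5.3}$$
The claim is that $\nu_t\le1$ for all $t$.

*Case $f\ge f_*$.* Suppose $\nu_k\le1$ for $k<t$. Use (4.1) with $\eta_j=f_{t-j+1}$, and with $\alpha_j\in[-1,1]$ chosen so that $\beta_{t-j+1}=\theta\alpha_j$. Put $\Psi_j=\Phi_t\circ\dots\circ\Phi_{t-j+1}$. Writing $\mu_kq=f_k+\mu_k(q-f)$ and unrolling (5.3) gives
$$E_t=p_t\Psi_t(E_0)+\theta\sum_{j=1}^tp_{j-1}\alpha_j\Psi_j(\rho_{t-j}-\sigma)+(q-f)\sum_{j=1}^tp_{j-1}\mu_{t-j+1}\Psi_j(E_{t-j}).$$

The first sum is the derivative of
$$\rho_t=\sum_{j=1}^t(p_{j-1}-p_j)\Psi_j(\sigma)+p_t\Psi_t(\rho_0)$$
when each $\eta_j$ moves with velocity $\alpha_j$. It therefore equals $\sum_j(u_{j-1}-u_j)\Psi_j(\sigma)+u_t\Psi_t(\rho_0)$. By Lemma 4.2 with $R=\max\{1,M/2\}$, half its trace norm is at most $M(1-p_t/2)$.

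Half the trace norm of the second sum is at most $\sum_jp_{j-1}$. This is at most $(1-p_t)/(1-f)$, because $(1-f)p_{j-1}\le p_{j-1}-p_j$.

By (5.2), $\theta M\le(1-q)/(1-f)$. Combining the estimates,
$$\nu_t\le\frac{p_t}2+\frac{1-q}{1-f}\Big(1-\frac{p_t}2\Big)+\frac{q-f}{1-f}(1-p_t)\le1.$$

*Case $f\le f_*$.* Here $f\le1/(1+f)$. The following stronger statement is proved by induction:
$$\nu_t\le1,\qquad q|\operatorname{Tr}(\Pi E_t)|+\theta\nu_t\operatorname{Tr}(\Pi\rho_t)\le1\quad\text{for every effect }\Pi.\tag{5.4}$$
It holds at $t=0$ because $(q+\theta)/2\le1$.

Assume (5.4) at time $t-1$, and write $\mu=\mu_t$. Given an effect $\Pi'$, let $\Pi$ be its image under the adjoint of $\Phi_t$, and put
$$F=|\operatorname{Tr}(\Pi E_{t-1})|\le 1,\qquad e=\operatorname{Tr}(\Pi\rho_{t-1}),\qquad g=\operatorname{Tr}(\Pi\sigma).$$
Then
$$|\operatorname{Tr}(\Pi'E_t)|\le\mu qF+\theta\nu_{t-1}|e-g|,\qquad\operatorname{Tr}(\Pi'\rho_t)=g+\mu f(e-g).$$
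Both right sides are convex in $g\in[0,1]$. It therefore suffices to bound them, and their combination in (5.4), at $g=0$ and $g=1$.

For these two values put $h=|e-g|$. The induction hypothesis, applied to $\Pi$ or to $I-\Pi$, gives $qF+\theta\nu_{t-1}h\le1$. Hence
$$\mu qF+\theta\nu_{t-1}h\le\min\{\mu q+\theta h,\ \mu+(1-\mu)\theta h\}\le\omega,$$
where $\omega=\mu+(1-\mu)\theta$. In particular $\nu_t\le\omega\le1$.

At $g=0$, the combination in (5.4) is at most $q+\theta f\le q+\theta/(1+f)\le1$. At $g=1$, it is at most
$$H(h)=q\min\{\mu q+\theta h,\ \mu+(1-\mu)\theta h\}+\theta\omega(1-\mu fh).$$
It remains to show that $H\le1$ on $[0,1]$.

Put $c=q+\theta-1$. If $c\le0$, then $H\le q+\theta\le1$, so assume $c>0$. The two entries of the minimum agree at $h_0=(1-q)/\theta<1$. On $[0,h_0]$ the function $H$ has slope $\theta(q-\omega\mu f)\ge0$, and on $[h_0,1]$ it is affine. Only $h=1$ and $h=h_0$ need to be checked. The last two inequalities in (5.2) give
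$$c\le f(1-q),\qquad c\le\frac{\theta f}{1+f},\qquad\theta(1+c)\le1.\tag{5.5}$$

The second of these gives $c\le f$, and then $\theta f\ge c(1+c)$. The third gives $\omega(1+c)\le1+\mu c$. Therefore
$$H(1)=\omega(1+c-\mu\theta f)\le\omega(1+c)(1-\mu c)\le1-\mu^2c^2\le1.$$

At $h_0$, use the first inequality in (5.5), together with $\theta=1-q+c$ and $\omega=1-(1-\mu)(1-\theta)\le1$:
$$\begin{aligned}H(h_0)&=q-(1-\mu)q^2+\omega\big(\theta-\mu f(1-q)\big)\\&\le q-(1-\mu)q^2+\omega(1-q)+(1-\mu)c\\&=1+(1-\mu)\big[q(1-q)-(1-\theta)(2-q)\big].\end{aligned}$$
Since $1-\theta^2\ge q\theta$ and $\theta>1-q$,
$$1-\theta\ge\frac{q\theta}{1+\theta}\ge\frac{q(1-q)}{2-q}.$$
The bracket is thus nonpositive, which completes the induction. □

**Theorem 5.2 (Exact rate and threshold).** *Let $\Lambda,a>0$, $b\ge0$ and $0<f<1$.*

*(i) If $\gamma\le1$, then for every $m\ge0$,*
$$a\gamma^m\le\Sigma_m\le2\big(a+\sqrt{\Lambda^2+a^2}\big)\gamma^m.$$
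*The lower bound also holds when $\gamma>1$.*

*(ii) If $\gamma<1$, then*
$$\frac a{1-\gamma}\le C\le\frac{2\big(a+\sqrt{\Lambda^2+a^2}\big)}{1-\gamma}.$$
*If $\gamma\ge1$, then $C=\infty$. In particular, (1.6) holds.*

*Two qubits and one layer suffice for all the lower bounds.*

*Proof.* For $t>s$, the derivative $D_t=\partial\rho_t/\partial x_s$ satisfies (5.1) with $\Phi_t=\Phi_{x_t}$ and $\delta_t=\partial_\rho\varphi[D_{t-1}]$. Proposition 5.1 and (3.3) give the upper bound in (i). Summing over $m$ gives the upper bound in (ii).

For the lower bounds take $n=2$, $L=1$ and $\lambda_1=\lambda_2=\Lambda/2$. Label the computational basis by $k\in\mathbb Z/4\mathbb Z$, and put $\pi_k=|k\rangle\langle k|$. Let $W_1|k\rangle=|k+1\rangle$ and $\sigma=\pi_0$. Choose well-separated inputs in $(4\pi/\Lambda)\mathbb Z$, so that $S(x_t)=I$. The gate data are prescribed as explained after Lemma 2.1, with $a_t=a$ and with diagonal $Q_t$.

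All the states are diagonal. Differentiating $S$ produces a commutator with a diagonal matrix, and such a commutator has zero diagonal. For $s\ge2$, the diagonal part $\bar D_t$ of $\partial\rho_t/\partial x_s$ therefore obeys
$$\bar D_t=W_1\big(f_t\bar D_{t-1}+\delta_t(\rho_{t-1}-\pi_0)\big)W_1^*\qquad(t\ge s),$$
where $\bar D_{s-1}=0$, $\delta_s=a$, and $\delta_t=\operatorname{Tr}(Q_t\bar D_{t-1})$ for $t>s$.

*The rate $\gamma_1$.* Let $\Pi=\pi_1+\pi_3$ and $O=2\Pi-I$. For $t\ge2$ take $f_t=f$ and $Q_t=bO$. The population $e_t=\operatorname{Tr}(\Pi\rho_t)$ satisfies $e_t=1-fe_{t-1}$, so $e_t\to1/(1+f)$. Moreover,
$$\frac{\partial e_s}{\partial x_s}=-ae_{s-1},\qquad\frac{\partial e_t}{\partial x_s}=-(f+2be_{t-1})\frac{\partial e_{t-1}}{\partial x_s}\quad(t>s).$$
For each fixed $m$ it follows that
$$\lim_{T\to\infty}\Big|\frac{\partial y_T}{\partial x_{T-m}}\Big|=\frac{2a}{1+f}\gamma_1^m.$$
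Hence $\Sigma_m\ge a\gamma_1^m$, and Fatou's lemma gives $C\ge a\sum_{m\ge0}\gamma_1^m$.

*The rate $\gamma_2$.* For even $t$ take $f_t=f$ and $Q_t=b(2\pi_1-I)$. For odd $t$ take $f_t=0$ and $Q_t=b(I-2\pi_2)$. Then $\rho_t=\pi_1$ for odd $t$, and $\rho_t=f\pi_2+(1-f)\pi_1$ for even $t$. For odd $s\ge3$ and odd $t\ge s$, the recursion gives
$$\begin{aligned}\bar D_t&=\delta_t\big(f\pi_3+(1-f)\pi_2-\pi_1\big),&\delta_{t+1}&=-2b\,\delta_t,\\ \bar D_{t+1}&=\delta_t\big(f^2\pi_0+2b\pi_1-(f+2b)\pi_2+f(1-f)\pi_3\big),&\delta_{t+2}&=\gamma_2^2\,\delta_t.\end{aligned}$$
The two trace norms are $2|\delta_t|$ and $2(f+2b)|\delta_t|$, and $f+2b\ge\gamma_2$. Thus $\|\bar D_{s+m}\|_1\ge2a\gamma_2^m$, and a diagonal observable gives $\Sigma_m\ge2a\gamma_2^m$.

For odd $T$ and $O=I-2\pi_1$, one has $\partial y_T/\partial x_{T-2k}=2a\gamma_2^{2k}$ whenever $T-2k\ge3$. Hence $C\ge2a\sum_{k\ge0}\gamma_2^{2k}$. This is infinite if $\gamma_2\ge1$, and at least $a/(1-\gamma_2)$ otherwise.

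Finally, solving $\gamma_1<1$ and $\gamma_2<1$ for $b$ gives (1.6). □

**Corollary 5.3 (Forgetting of the initial state).** *Suppose $\gamma\le1$. If (1.1) is applied $K$ times, with the same inputs, to two states $\rho$ and $\rho'$, then the results differ by at most $2\gamma^K\|\rho-\rho'\|_1$ in trace norm. In particular, discarding all but the last $K$ inputs changes the output by at most $4\gamma^K\|O\|$.*

*Proof.* The derivative along the segment from $\rho$ to $\rho'$ satisfies (5.1) with $D_0=\rho'-\rho$. Apply Proposition 5.1 and integrate along the segment. Discarding the earlier inputs amounts to replacing $\rho_{T-K}$ by $\sigma$. □

**Remark 5.4.** The two expressions in (1.6) cross at the root $f\approx0.445$ of $f^3-f^2-2f+1$. Above it the threshold is $b=(1-f^2)/2$, which is $1+f$ times the threshold given by one-step contraction. For example, at $f=0.8$ and $b=0.15$ the one-step estimate grows like $1.1^m$, whereas the true worst-case sensitivity decays like $(29/30)^m$.

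## 6 Concluding remarks

For gates that read only the input, Theorems 3.2 and 4.3 give the optimal forms of the two estimates in (1.3). For gates that also read the memory, Theorem 5.2 identifies exactly when a weight-independent bound exists and gives its decay rate.

All the upper bounds remain valid if the conjugations by $W_l$ are replaced by arbitrary channels that may vary with time but not with the input. Proposition 5.1 is already stated for channels. In Proposition 3.1 each channel is replaced by a Stinespring isometry, which leaves the bound on $\|\psi_k^\perp\|$ unchanged.

Two quantities are not determined here. For $b>0$ and $\gamma<1$, the constant $C$ is known only up to a factor depending on $\Lambda/a$. For $\gamma>1$, only a lower bound on the growth of $\Sigma_m$ is proved.
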